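# WHEN AND HOW FAST COORDINATE DESCENT FINDS THE MAXIMUM LIKELIHOOD ORIGIN-DESTINATION MATRIX

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We analyze the cyclic coordinate descent method of Spiess for estimating an origin-destination matrix from a Poisson sample and known volumes. The sample may contain zeros; the volumes are assumed to come from some positive matrix. When the marginal totals are given and the sample has $N$ trips, the error in the dual objective after $k$ iterations is at most $8N/(7k+1)$, for all dimensions, totals and patterns of zeros. The order $N/k$ cannot be improved. For a variant with fixed lower bounds, the worst case error on the same problem is $(1/4+o(1))N/k$. For general link volumes, we show that the original method converges for all data if and only if the link proportions satisfy a polyhedral condition, called completeness. Under this condition its convergence is geometric, with a ratio that depends on the data. Under the same condition the variant has error at most $4M/k$, where $M$ is the number of counted links used by a trip, summed over the sample.

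## RÉSUMÉ

Nous analysons la méthode de descente cyclique de Spiess lorsque l'échantillon peut contenir des zéros et que les volumes proviennent d'une matrice strictement positive. Pour des totaux marginaux donnés et un échantillon de $N$ déplacements, l'erreur duale après $k$ itérations est au plus $8N/(7k+1)$, et cet ordre est optimal. Pour une variante à bornes fixes, le pire cas du même problème est $(1/4+o(1))N/k$. Nous caractérisons aussi les réseaux sur lesquels la méthode originale converge pour toutes les données.

## 1. Introduction

A statistical approach to the estimation of an origin-destination (O-D) matrix from traffic counts was developed by Spiess [10]. Let $I$ be the set of O-D pairs and $A$ the set of counted links. Link $a$ carries a known volume $V_a$ and receives a proportion $n_{ia}$ of the trips of pair $i$. If the sample $\{t_i\}$ consists of independent Poisson variables, the maximum likelihood estimate of their means solves

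$$\text{Min } f(T)=\sum_{i\in I}(T_i-t_i\log T_i) \tag{1}$$

subject to

$$\sum_{i\in I}n_{ia}T_i=V_a,\quad a\in A,\qquad T_i\ge0,\quad i\in I. \tag{2}$$

Spiess treats the dual problem by cyclic coordinate descent, one link at a time. He proves convergence for strictly positive samples [10, Proposition 5], and for arbitrary samples when the volumes are the marginal totals of the matrix [10, Proposition 7]. For other networks with zeros in the sample he gives a test to be applied after termination, and reports that no failure was observed. No rate of convergence is given.

Later work settles part of the matter. The theorem of Luo and Tseng [8] yields geometric convergence, with constants depending on the data, when each dual variable has its own bounds. This covers positive samples. A zero in the sample, however, produces a constraint that ties several dual variables together; the role of such constraints is examined by Grendár and Špitalský [6]. Terjék and González-Sánchez [11] prove convergence of a related iteration for regularized transport, under a condition that keeps these constraints inactive. Dlask and Werner [4] exhibit a class of linear programs that coordinate descent solves in spite of the danger of stalling.

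Bounds of order $1/k$ are known in neighboring settings. Those of Beck [2] and Beck and Tetruashvili [3] involve Lipschitz constants of the gradient and the size of a level set, which are not uniformly bounded here. For the entropy model and its relatives, the recent bounds of Peyré [9] and Wang [12] depend on the entries of the data or on the size of the iterates. Closest in spirit is the result of Zhao [13], who obtains a bound free of the numerical data for Poisson likelihoods on a simplex. It concerns a different algorithm, the multiplicative gradient method.

In this paper we determine exactly the networks on which the method of Spiess converges for all data, and we bound its speed on them. For marginal totals the bound depends on nothing but the sample size, and its order is the best possible. The main device is to compare the dual iterate with a feasible matrix built from the smallest estimates that occur during one iteration. No bound on curvature is then needed.

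Throughout, $0\le n_{ia}\le1$, and we say that pair $i$ *uses* link $a$ if $n_{ia}>0$. Every pair uses some link and every link is used. By *data* we mean a real sample $t\ge0$, $t\ne0$, together with volumes for which (2) has a strictly positive solution $T^\circ$.

Section 2 introduces the dual problem and the notion of complete counts. Section 3 gives the convergence bounds for complete counts, and Section 4 shows that the method can fail on every other network. Section 5 contains the sharper results for marginal totals, and Section 6 concludes.

## 2. The Dual Problem and Complete Counts

Let $n$ be the matrix $(n_{ia})$, with columns $n_a$ and smallest positive entry $\nu$. Let $I^+=\{i:t_i>0\}$; sums containing a factor $t_i$ extend over $I^+$. If pair $i$ uses $m_i$ links, we put

$$N=\sum_i t_i,\qquad M=\sum_i m_it_i,\qquad \varphi(u)=u-1-\log u\ge0 .$$

With multipliers $L\in\mathbb R^A$, the dual of (1) is, up to a constant,

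$$\text{Min } g(s)=V\cdot L-\sum_i t_i\log s_i,\qquad s\in S=\{s=\mathbf 1+nL:\ s\ge0\}. \tag{3}$$

Since $V\cdot L=T^\circ\cdot(s-\mathbf 1)$, the objective depends on $s$ only. We call $e(s)=g(s)-\inf g$ the *error* of $s$. For $T$ satisfying (2) and $s\in S$, the duality gap is

$$\Gamma(T,s)=s\cdot T-N-\sum_i t_i\log\frac{s_iT_i}{t_i}. \tag{4}$$

It is non-negative because $\varphi\ge0$, and it differs from $f(T)+g(s)$ by a constant. Hence

$$\big(f(T)-\min f\big)+e(s)\le\Gamma(T,s). \tag{5}$$

We say that the counts are **complete** if, for some $z\in S$,

$$S=\{z+n\lambda:\ \lambda\ge0\}. \tag{6}$$

This is a property of $n$ alone. A point $s\in S$ is *blocked* if every link is used by a pair with $s_i=0$. To *lower* link $a$ is to replace $s$ by $s+d_a^{\min}n_a$, where

$$d_a^{\min}=-\min\{s_i/n_{ia}:\ n_{ia}>0\}.$$

**Proposition 1:**

(a) The counts are complete if and only if $S$ has exactly one blocked point. This point is $z$.

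(b) Suppose that the counts are complete and that $\rho\ge0$ lies in the range of $n^\top$. Then there is $R\ge0$ with $n^\top R=\rho$ and $z\cdot R=0$.

(c) Suppose that $\mathbf 1$ lies in the range of $n$, so that the volumes determine the total number of trips. Then the counts are complete if and only if every $\rho\ge0$ in the range of $n^\top$ equals $n^\top R$ for some $R\ge0$. In this case $z=0$.

**Proof:** (a) Lowering each link once leads from any point of $S$ to a blocked point. Thus every point of $S$ is a blocked point plus $n\lambda$ with $\lambda\ge0$, and uniqueness implies (6). Conversely, suppose that (6) holds and that $s=z+n\lambda$, $\lambda\ge0$, is blocked. Each link $a$ is used by a pair with $0=s_i\ge n_{ia}\lambda_a$, so $\lambda=0$.

(b) By Farkas' lemma, it suffices to show that $\rho\cdot w\ge0$ whenever $(nw)_i\ge0$ for all $i$ with $z_i=0$. For such $w$ and small $\varepsilon>0$ we have $z+\varepsilon nw\in S$. Hence $nw=n\lambda$ for some $\lambda\ge0$. As $\rho$ is in the range of $n^\top$, it follows that $\rho\cdot w=\rho\cdot\lambda\ge0$.

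(c) Here $S$ is the non-negative part of the range of $n$, and $0$ is blocked. Necessity follows from (b). For sufficiency, suppose that some $nw\in S$ lies outside the cone generated by the $n_a$. Separation gives $y$ with $\rho=n^\top y\ge0$ and $\rho\cdot w=y\cdot nw<0$. But $\rho=n^\top R$ with $R\ge0$ would give $\rho\cdot w=R\cdot nw\ge0$. ■

Marginal totals are complete, since non-negative row and column totals with a common positive sum are realized by

$$R_{pq}=\rho_p\rho_q\Big/\sum_{p'}\rho_{p'}. \tag{7}$$

(If the sum is zero, take $R=0$.) Another example is an acyclic network in which all links are counted and $I$ is the set of all paths from a source to a sink. There the condition in (c) is the decomposition of a flow into paths. A transit line with counts of boarding, alighting and through passengers at each stop is of this type.

Whenever the total number of trips is determined, the counts can be made complete without changing (2). For each extreme ray $nw$ of $S$, scaled to have entries at most 1, one adds a fictitious link with proportions $nw$ and volume $V\cdot w$. The number of these links may be large.

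## 3. Convergence for Complete Counts

Number the links $1,\dots,m$ in any fixed order. The following is the iterative part of Algorithm 2 of [10]. For positive samples it coincides with Algorithm 1 of [10].

**Algorithm S:**

STEP 0: Set $L:=0$ and $s:=\mathbf 1$.

STEP 1: For $a=1,\dots,m$, find $d_a\ge d_a^{\min}$ minimizing $g(s+d_an_a)$, and set $L_a:=L_a+d_a$, $s:=s+d_an_a$. Repeat STEP 1.

For complete counts we also consider a variant in which the lower bounds are fixed. It uses the point $z$, which is found by lowering each link once.

**Algorithm F:**

STEP 0: Set $\lambda_a:=V_a^{-1}\sum_{i:\,n_{ia}>0}t_i$ for $a\in A$, and $s:=z+n\lambda$.

STEP 1: For $a=1,\dots,m$, find $d_a\ge-\lambda_a$ minimizing $g(s+d_an_a)$, and set $\lambda_a:=\lambda_a+d_a$, $s:=s+d_an_a$. Repeat STEP 1.

An *iteration* is one execution of STEP 1. Let $s^k$ be the point reached after $k$ iterations and $e_k=e(s^k)$. Within an iteration, $s^{(0)}$ denotes the initial point and $s^{(a)}$ the point after link $a$ has been treated. In both algorithms

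$$r_a=V_a-\sum_i\frac{n_{ia}t_i}{s_i^{(a)}}\ge0, \tag{8}$$

and $r_a>0$ only if $d_a$ is at its lower bound. In particular $r_ad_a\le0$. Substituting (8) into (3) gives

$$g(s^{(a-1)})-g(s^{(a)})=\sum_i t_i\,\varphi\big(s_i^{(a-1)}/s_i^{(a)}\big)-r_ad_a. \tag{9}$$

Under (6), $g$ equals $V\cdot\lambda-\sum_i t_i\log(z+n\lambda)_i$ up to a constant. This function has compact level sets in $\lambda\ge0$, and therefore a minimizer $\lambda^*$. With $s^*=z+n\lambda^*$, the Kuhn-Tucker conditions read

$$r_a^*=V_a-\sum_i\frac{n_{ia}t_i}{s_i^*}\ge0,\qquad r_a^*\lambda_a^*=0 . \tag{10}$$

They imply, for $s=z+n\lambda$,

$$e(s)=X(s)+W(s),\qquad X(s)=r^*\cdot\lambda\ge0,\qquad W(s)=\sum_i t_i\varphi(s_i/s_i^*). \tag{11}$$

**Proposition 2:** Let the counts be complete. Put $\kappa=1$ for Algorithm F, and $\kappa=1+\sum_aV_a/(\nu\min_aV_a)$ for Algorithm S. Let $C=2\kappa^2M+(\kappa+1)e_0$. Then each iteration $j$ yields a matrix $T^j$ satisfying (2) exactly, and for all $k\ge1$

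$$e_k\le\frac Ck,\qquad \min_{1\le j\le2k}\Gamma(T^j,s^j)\le\Big(1+\frac\kappa k\Big)\frac Ck. \tag{12}$$

For Algorithm F one has $C\le4M$.

**Proof:** Consider one iteration, ending at $s=z+n\lambda$ with $\lambda\ge0$. For Algorithm F we take the $\lambda$ of the algorithm. For $i\in I^+$, let $\bar s_i$ and $\underline s_i$ be the largest and smallest of the $s_i^{(a)}$, and put

$$x_{ia}=\log\big(s_i^{(a)}/s_i^{(a-1)}\big),\qquad \Omega=\sum_{i,a}t_i|x_{ia}| .$$

Let $U_i=t_i/\bar s_i$ on $I^+$ and $U_i=0$ elsewhere. By (8), $\rho=V-n^\top U$ satisfies $0\le\rho\le V$. Take $R$ from Proposition 1(b). Then $T=U+R$ is feasible, and since $T\ge U$ and $s\cdot R=\lambda\cdot\rho$,

$$\Gamma(T,s)\le\lambda\cdot\rho+\sum_i t_i\varphi(s_i/\bar s_i). \tag{13}$$

We shall show that the right side is at most $\kappa\Omega$.

We first find $\mu$ with $0\le\mu\le\lambda$ such that, for all $i$ and $a$,

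$$\sum_{b\le a}n_{ib}\mu_b\le s_i^{(a)},\qquad \mu_ar_a=0,\qquad V\cdot(\lambda-\mu)\le(\kappa-1)\Omega. \tag{14}$$

For Algorithm F, $\mu=\lambda$ has these properties. For Algorithm S, let

$$\theta=\nu^{-1}\sum_b\max(d_b,0),\qquad \mu_a=\max(\lambda_a-\theta,0).$$

If $(n\mu)_i>0$, then $i$ uses a link $b$ with $\mu_b=\lambda_b-\theta$, so $(n\mu)_i\le s_i-\nu\theta\le s_i^{(a)}$. This gives the first property. If $r_a>0$, some pair using $a$ has $s_i^{(a)}=0$, and the first property forces $\mu_a=0$. Finally, $d_b>0$ implies $r_b=0$, whence

$$V_bd_b=\sum_i t_i\big(1-\exp(-x_{ib})\big)\le\sum_i t_i|x_{ib}|.$$

Thus $\theta\le\Omega/(\nu\min_aV_a)$, which gives the third property.

From (8) and $\mu_ar_a=0$ we obtain

$$\mu\cdot\rho=\sum_i t_i\sum_a n_{ia}\mu_a\Big(\frac1{s_i^{(a)}}-\frac1{\bar s_i}\Big).$$

Fix $i\in I^+$, and place intervals of lengths $n_{i1}\mu_1,\dots,n_{im}\mu_m$ end to end, starting at 0. They lie in $[0,s_i]$. By (14), each point $x$ of the $a$-th interval satisfies $\max(x,\underline s_i)\le s_i^{(a)}$. The inner sum is therefore at most

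$$\int_0^{s_i}\Big(\frac1{\max(x,\underline s_i)}-\frac1{\bar s_i}\Big)dx=1+\log\frac{s_i}{\underline s_i}-\frac{s_i}{\bar s_i},$$

the integrand being non-negative. Adding $\varphi(s_i/\bar s_i)$ to this value gives $\log(\bar s_i/\underline s_i)$, which is at most $\sum_a|x_{ia}|$. Since $(\lambda-\mu)\cdot\rho\le(\kappa-1)\Omega$, (13) yields

$$\Gamma(T,s)\le\kappa\Omega. \tag{15}$$

We now bound the progress of the iteration. For real $x$ we have $\varphi(\exp x)\ge x^2/(2+|x|)$. This follows from the exponential series if $x\ge0$, and from $\tanh(|x|/2)\le|x|/2$ if $x<0$. Moreover $x_{ia}=0$ unless $i$ uses $a$. By (9) and the Cauchy-Schwarz inequality, the iteration decreases $g$ by at least $\Omega^2/(2M+\Omega)$. Writing $\Gamma_j=\Gamma(T^j,s^j)$, we conclude from (15) that

$$e_{j-1}-e_j\ge\frac{\Gamma_j^2}{2\kappa^2M+\kappa\Gamma_j}. \tag{16}$$

The right side increases with $\Gamma_j$, and $\Gamma_j\ge e_j$. As long as $e_j>0$, it follows that

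$$\frac1{e_j}-\frac1{e_{j-1}}\ge\frac1{2\kappa^2M+(\kappa+1)e_j}\ge\frac1C .$$

Hence $e_k\le C/k$. For some $j$ with $k<j\le2k$, the left side of (16) is then at most $C/k^2$. For this $j$ we have $\Gamma_j^2\le(C/k^2)(C+\kappa\Gamma_j)$, which gives the second bound in (12).

For Algorithm F, let $\lambda^0$ be the initial vector. By (10),

$$V_a\lambda_a^*=\sum_i t_i\,n_{ia}\lambda_a^*/s_i^*\le V_a\lambda_a^0 .$$

Hence $s^0\ge s^*$ and $e_0\le V\cdot\lambda^0=M$, so that $C\le4M$. ■

For fixed data the convergence is eventually faster. Algorithm F has simple bounds and belongs to the setting of [8]. For Algorithm S we adapt the error bound technique of that paper, measuring progress by $W+HX^2$, for a suitable constant $H$, instead of by the error. We use Hoffman's theorem [7]: the distance from a point to the non-empty solution set of a fixed system of linear equations and inequalities is at most a constant times the largest violation.

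**Proposition 3:** Let the counts be complete. For any data, the multipliers of Algorithm S converge geometrically to an optimal solution of (3), and $e_k$ tends to zero geometrically.

**Proof:** Constants in this proof may depend on the data, and $c$ denotes various positive constants. All points visited lie in a level set of $g$. On this set $s$ is bounded, and the $s_i$, $i\in I^+$, are bounded away from zero.

Consider an iteration that starts at $s=z+n\lambda$, $\lambda\ge0$, makes the steps $d=(d_a)$ and ends at $s'$. Let $y$ be the Euclidean norm of $(s_i-s_i^*)_{i\in I^+}$, and let $J=\{a:r_a^*>0\}$. By Proposition 2 and (11), $r_a$ tends to $r_a^*$. After discarding finitely many iterations, we may thus assume that $r_a>0$ for $a\in J$.

If $r_a>0$, some pair $i$ using $a$ has $s_i^{(a)}=0$, so $\lambda_a\le s_i/\nu=O(\|d\|)$. In particular $X(s)=O(\|d\|)$. By Hoffman's theorem there is $\tilde\lambda\ge0$ such that $\tilde\lambda_a=0$ on $J$, $z+n\tilde\lambda=s^*$ on $I^+$, and $\|\lambda-\tilde\lambda\|=O(y+\|d\|)$. Put

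$$p_a=\sum_i n_{ia}t_i\Big(\frac1{s_i^*}-\frac1{s_i}\Big).$$

Then $p_a=O(y)$ and $p_a=r_a-r_a^*+O(\|d\|)$, and

$$p\cdot(\lambda-\tilde\lambda)=\sum_i t_i\frac{(s_i-s_i^*)^2}{s_is_i^*}\ge cy^2 .$$

A link $a\in J$ contributes $p_a\lambda_a=O(y\|d\|)$ to the left side. A link $a\notin J$ contributes at most $r_a\lambda_a+O(\|d\|(y+\|d\|))$. For such a link $r_a=O(y+\|d\|)$, and $\lambda_a=O(\|d\|)$ unless $r_a=0$. Altogether $y^2=O(\|d\|(y+\|d\|))$, so

$$y=O(\|d\|),\qquad W(s)+X(s)^2=O(\|d\|^2). \tag{17}$$

Every step decreases $g$ by at least $cd_a^2$. If a pair of $I^+$ uses $a$, this follows from the first term of (9). Otherwise it follows from the second, since $r_a=V_a$ and $d_a$ is bounded.

Step $a$ changes $X$ by $r_a^*d_a$. A step with $a\notin J$ therefore decreases $W$ by at least $cd_a^2$. The steps with $a\in J$ have $d_a\le0$, so

$$x=X(s)-X(s')=\sum_{a\in J}r_a^*|d_a|.$$

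The gradient of $W$ is $O(\|d\|)$ throughout the iteration, by (17). These steps thus change $W$ by $O(x\|d\|)$ in total. Consequently, for a sufficiently large constant $H$,

$$W(s)-W(s')\ge c\|d\|^2-O(x^2+x\|d\|)\ge\tfrac c2\|d\|^2-Hx^2 .$$

As $X(s')\ge0$, we have $X(s)^2-X(s')^2\ge x^2$. Hence $W+HX^2$ decreases by at least $\frac c2\|d\|^2$, which by (17) is at least a fixed fraction of its value. It follows that $W$, $X$ and $\|d\|$ tend to zero geometrically, and both assertions follow. ■

## 4. Failure for Incomplete Counts

The method can already fail on a chain of two links. Let pair 1 use the first link, pair 2 the second, and pair 3 both. Take $V=(2,2)$ and $t=(1,0,0)$. On the feasible set $f=2+T_1-\log T_1$, so the estimate is $T=(1,1,1)$. Algorithm S reaches $s=(\frac12,\frac12,0)$ in its first iteration and stays there, which gives $T_1=2$. The next result shows that a failure occurs on every network not covered by Section 3.

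**Proposition 4:** Suppose that the counts are not complete. For any order of the links there are volumes $V$ and a constant $c>0$ such that Algorithm S behaves as follows.

(a) For some sample consisting of a single trip, $e_k\ge c$ for all $k\ge1$.

(b) For every $k\ge1$ there is a strictly positive sample with $N\le2$ and $e_k\ge c/2$.

**Proof:** Let $\hat s$ be the blocked point obtained from $\mathbf 1$ by lowering the links in the given order. We claim that there are a blocked point $\tilde s$ and a pair $i$ with $\tilde s_i>\hat s_i$. By Proposition 1 there is a blocked point $s'\ne\hat s$, and it will serve unless $s'\le\hat s$. In that case $\tilde s=2\hat s-s'$ serves, since it belongs to $S$ and vanishes wherever $\hat s$ does.

Choose $\zeta$ with $\hat s_i<\zeta<\tilde s_i$, and then $\eta>0$ so small that

$$c=\varphi(\zeta/\tilde s_i)-\eta\sum_j\tilde s_j>0 .$$

Put $T_i^\circ=1/\tilde s_i$, $T_j^\circ=1/(\nu\zeta)$ if $\tilde s_j=0$, and $T_j^\circ=\eta$ for the other pairs. Let $V=n^\top T^\circ$. Since $\tilde s$ is blocked, $V_a\ge1/\zeta$ for every link.

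(a) Let the sample be one trip of pair $i$. A step either lowers its link, which does not increase $s_i$, or ends with $r_a=0$, that is, with $s_i=n_{ia}/V_a\le\zeta$. If the first iteration contains only steps of the first kind, it ends at $\hat s$. In all cases, therefore, $s_i^k\le\zeta$ for $k\ge1$. Hence

$$g(s^k)-g(\tilde s)=\varphi(s_i^k/\tilde s_i)+\sum_{j\ne i}T_j^\circ(s_j^k-\tilde s_j)\ge c .$$

(b) Add $\varepsilon>0$ to each entry of this sample. The objective becomes $g_\varepsilon(s)=g(s)-\varepsilon\sum_j\log s_j$. The step of the algorithm is

$$d_a=\inf\Big\{d>d_a^{\min}:\ \sum_j\frac{n_{ja}t_j}{s_j+n_{ja}d}\le V_a\Big\}.$$

The sum is continuous in $(s,t,d)$ for $d>d_a^{\min}$, and as a function of $d$ it either vanishes or decreases strictly to zero. Since $d_a^{\min}$ is continuous in $s$ and $V_a>0$, the step is continuous in $(s,t)$.

For fixed $k$, the perturbed iterate $s_\varepsilon^k$ thus tends to $s^k$ as $\varepsilon\to0$, and $\liminf g_\varepsilon(s_\varepsilon^k)\ge g(s^k)$. On the other hand, evaluating $g_\varepsilon$ at the positive points $(1-\theta)\tilde s+\theta\mathbf 1$ and then letting $\theta\to0$ gives $\limsup\,(\inf g_\varepsilon)\le g(\tilde s)$. The error is therefore at least $c/2$ for small $\varepsilon$. ■

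For fixed $V$, the initial error $e_0\le\Gamma(T^\circ,\mathbf 1)$ of Algorithm S is bounded over all samples with $N\le2$. Propositions 2, 3 and 4 therefore show that the following statements are equivalent:

1. The counts are complete.
2. Algorithm S has $e_k\to0$ for all data.
3. Algorithm S converges geometrically to an optimum for all data.
4. For each $V$, Algorithm S has $e_k=O(1/k)$ uniformly over the positive samples with $N\le2$.

In particular, replacing zeros by a small positive number, as proposed in [10], restores convergence for incomplete counts but can make it arbitrarily slow.

## 5. The Case of Given Marginal Totals

Let $I=P\times Q$, and let the positive productions $O_p$ and attractions $D_q$ be given. We treat all origins first and all destinations afterwards. Writing $s_{pq}=a_p+b_q$, we have, up to a constant,

$$g=O\cdot a+D\cdot b-\sum_{p,q}t_{pq}\log(a_p+b_q). \tag{18}$$

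Algorithm S is now Algorithm 3 of [10]. It starts at $a_p=b_q=\frac12$ and alternately minimizes (18) over $a_p\ge-\min_q b_q$ and over $b_q\ge-\min_p a_p$. A *shift*, which adds a constant to all $a_p$ and subtracts it from all $b_q$, does not affect the sequence of points $s$. Algorithm F has $\lambda=(a,b)$ and uses the bounds $a\ge0$, $b\ge0$.

Each iteration consists of two *half-steps*, a row step and a column step. Let $Nh_j$ be the error after $j$ half-steps, and let $\Delta_j=h_{j-1}-h_j$. We write $E[x]=N^{-1}\sum t_{pq}x_{pq}$ for an average over the sample. If half-step $j$ leads from $s$ to $s'$, we put, in each cell of $I^+$,

$$u=\frac{s}{s'},\qquad \xi=\begin{cases}1-u,&u\le1,\\-\log u,&u>1.\end{cases}$$

Then $\varphi(u)\ge\exp|\xi|-1-|\xi|$. Indeed, equality holds for $u>1$, and $\varphi(u)=\sum_{l\ge2}\xi^l/l$ for $u\le1$. Thus (9) gives

$$\Delta_j\ge E\big[\exp|\xi|-1-|\xi|\big]\ge\tfrac12E[\xi^2]. \tag{19}$$

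For $j\ge2$, the matrix $U=t/\max(s,s')$, taken as zero outside $I^+$, exceeds neither the productions nor the attractions. Adding the matrix (7) formed from its residual totals gives a feasible matrix $\hat T^j$. The same kind of correction appears in [10] and in the rounding procedure of Altschuler, Weed and Rigollet [1].

**Proposition 5:** For given marginal totals and any data, Algorithm S satisfies

$$e_k\le\frac{8N}{7k+1},\qquad k\ge1. \tag{20}$$

For $k\ge2$, one of the feasible matrices $\hat T^j$, $j\le2k$, has a duality gap of at most $2.2N/k$ with the corresponding dual iterate.

**Proof:** Let $j\ge2$. By symmetry we may suppose that half-step $j$ is a column step, from $(a,b)$ to $(a,b')$. Shift so that $\min b_q=0$; then $a\ge0$. In the preceding row step, a row with $r_p>0$ has $a_p=0$. In the column step, a column with $r_q>0$ has $b_q'=-\min a_p\le0$. Hence, by (8),

$$O\cdot a=N\,E[a/s],\qquad D\cdot b'\le N\,E[b'/s'].$$

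Now $a/s+b'/s'-1=(a/s)(1-u)$, and $0\le a/s\le1$. Since $\hat T^j\ge U$, (4) gives

$$\gamma_j:=\frac{\Gamma(\hat T^j,s')}N\le E\Big[\frac as(1-u)+\log\max(u,1)\Big]\le E|\xi| .$$

By (19) and Jensen's inequality,

$$\Delta_j\ge\exp\gamma_j-1-\gamma_j. \tag{21}$$

As $\gamma_j\ge h_j$, we arrive at a recursion in which the data no longer appear:

$$h_j\le\log(1+h_{j-1}),\qquad j\ge2. \tag{22}$$

Next we show that $h_2\le1$. Shift the starting point so that $b=0$. The first row step gives $a_p=\sum_qt_{pq}/O_p$, so $O\cdot a=N$. As at the end of the proof of Proposition 2, an optimal solution $(a^*,b^*)\ge0$ has $a^*\le a$. The first column step therefore reaches a value of at most $g(a,b^*)\le g(a^*,b^*)+N$.

For $j\ge3$ it follows that $h_j\le\log2<\frac34$. We use the inequality $1/(\exp x-1)\le1/x-\frac12+x/12$ for $x>0$, which is a form of $\coth y\le1/y+y/3$. As long as $h_j>0$, (22) gives

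$$\frac1{h_{j-1}}\le\frac1{\exp h_j-1}\le\frac1{h_j}-\frac7{16}.$$

Hence $h_j\le16/(7j+2)$ for $j\ge2$, and $j=2k$ gives (20). Finally, by (21),

$$\sum_{j=k+1}^{2k}\gamma_j^2\le2h_k\le\frac{32}{7k}.$$

One of these $\gamma_j$ is at most $\sqrt{32/7}\,/k<2.2/k$. ■

An example with two origins and two destinations shows that the order in (20) is exact. The iterates creep along a linear piece of the objective, as in the worst case of gradient descent found by Drori and Teboulle [5].

**Proposition 6:** For every $k\ge1$ and $N>0$, there is a $2\times2$ problem with given marginal totals on which Algorithm S has $e_k>N/(4k)$, and one on which Algorithm F has $e_k\ge N/(4k+2)$.

**Proof:** Let $t_{11}=N$, let the other cells be empty, and put $\delta=N/(2k(2k+1))$. Take the totals from Table 1, and shift the starting point of Algorithm S so that $b=0$. Then $a_2=b_2=0$ after every half-step, and the other updates are $a_1:=N/O_1-b_1$ and $b_1:=N/D_1-a_1$, as long as these values are non-negative. This gives the iterates in the table.

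| Algorithm | $(O_1,O_2)$ | $(D_1,D_2)$ | $a_1$ | $b_1$ | Range |
|---|---|---|---|---|---|
| S | $(2k+1,\,2k)$ | $(2k,\,2k+1)$ | $(2k+1-l)\delta$ | $l\delta$ | $1\le l\le2k+1$ |
| F | $(2k,\,2k+1)$ | $(2k+1,\,2k)$ | $l\delta$ | $(2k-l)\delta$ | $1\le l\le2k$ |

Table 1: Slow examples and their dual variables after $l$ iterations

In the stated range $a_1+b_1$ does not depend on $l$, so (18) decreases by exactly $\delta$ from one iteration to the next. Hence $e_k\ge(k+1)\delta>N/(4k)$ for Algorithm S, and $e_k\ge k\delta=N/(4k+2)$ for Algorithm F. ■

For Algorithm F this example is asymptotically the worst among matrices of all sizes.

**Proposition 7:** For given marginal totals and any data, Algorithm F satisfies

$$e_k\le\big(1+O(k^{-1/3})\big)\frac N{4k},$$

where the implied constant is absolute.

**Proof:** All constants in this proof are absolute. Since $M=2N$, Proposition 2 gives $h_j=O(1/j)$, and we may assume that $k$ is large. Fix an optimal solution $(a^*,b^*)\ge0$. In each cell of $I^+$ define

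$$\alpha=\frac as,\quad \alpha^*=\frac{a^*}{s^*},\quad v=\alpha-\alpha^*,\quad \sigma=\frac{s^*}s,\quad \tau=\min(\sigma,2)-1,$$

$$\Phi=v^2+\tau v(1-2\alpha).$$

Exchanging rows and columns replaces $\alpha$ by $1-\alpha$ and $v$ by $-v$, and leaves $\Phi$ unchanged. It therefore suffices to study a column step $j\ge2$. Primes denote values after this step, so that $\alpha'=\alpha u$ and $\sigma'=\sigma u$.

By (8) and the bounds $a,b\ge0$,

$$O\cdot(a-a^*)\le N\,E[(a-a^*)/s],\qquad D\cdot(b'-b^*)\le N\,E[(b'-b^*)/s'].$$

Inserting these in (18) and using $x\ge1+\log x$, we obtain

$$\begin{aligned}h_j&\le E\big[\alpha(1-u)+1-\alpha^*\sigma-(1-\alpha^*)\sigma'+\log\sigma'\big]\\&\le E\big[\alpha(1-u)+\alpha^*\log u\big]\le E[v\xi].\end{aligned} \tag{23}$$

Let $K_j\le1$ be the value of $E[v^2]$ after half-step $j$. Then (19), (23) and the Cauchy-Schwarz inequality give

$$h_j^2\le2K_{j-1}\Delta_j. \tag{24}$$

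We next show that $K_j$ must decrease while the error persists. In each cell,

$$\Phi-\Phi'=v\xi+O(\xi^2+|\tau\xi|). \tag{25}$$

For $|\xi|\ge\frac1{10}$ this holds because $\Phi$ and $v$ are bounded. For $|\xi|<\frac1{10}$ we have $u=1-\xi+O(\xi^2)$, so $\alpha$, $\tau$ and $\Phi$ change by $O(|\xi|)$. This settles the case $|\tau|\ge\frac12$. In the remaining case $\sigma,\sigma'<2$, and

$$\alpha'=\alpha-\alpha\xi+O(\xi^2),\qquad \tau'=\tau-\xi+O(\xi^2+|\tau\xi|).$$

The leading part of $\Phi-\Phi'$ is then $2v\alpha\xi+v(1-2\alpha)\xi=v\xi$, which proves (25).

Since $\tau^2=O(\varphi(1/\sigma))$, (11) shows that $E[\tau^2]=O(h_j)$ after half-step $j$. At that point $E[\Phi]$ therefore differs from $K_j$ by $O(j^{-1/2})$. Moreover, by (19), (23) and (25), half-step $j$ decreases $E[\Phi]$ by at least $h_j-O(\sqrt{h_{j-1}\Delta_j})$. The remainders are summable, because

$$\sum_{l<j\le2l}\sqrt{h_{j-1}\Delta_j}\le\sqrt{l\,h_l}\,\sqrt{h_l}=O(l^{-1/2}).$$

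Applying this to $l,2l,4l,\dots$ bounds the sum over all $j>l$ by $O(l^{-1/2})$.

Take $l=\lceil k^{2/3}\rceil$. As $K_l\le1$ and $h_j=O(1/l)$ for $j>l$, there is a number $\beta=1+O(k^{-1/3})$ such that

$$K_{j-1}<\beta-\sum_{i=l+1}^{j}h_i,\qquad j>l. \tag{26}$$

Let $y_j$ be the square root of the right side, with $y_l=\sqrt\beta$, and put $\delta_j=y_{j-1}-y_j\ge0$. Then $h_j=\delta_j(2y_j+\delta_j)$, and (24) gives $\Delta_j\ge2\delta_j^2$. For $j\ge l+2$ it follows that

$$\delta_{j-1}(2y_{j-1}+\delta_{j-1})=h_{j-1}\ge h_j+2\delta_j^2=\delta_j(2y_{j-1}+\delta_j).$$

The $\delta_j$ are thus non-increasing, so $\sqrt\beta\ge y_{2k-1}+(2k-1-l)\delta_{2k}$. By the inequality of arithmetic and geometric means,

$$h_{2k}\le2y_{2k-1}\delta_{2k}\le\frac\beta{2(2k-1-l)},$$

which is the assertion. ■

## 6. Conclusions

The coordinate descent method of [10] solves the maximum likelihood problem for all data precisely when the counts are complete. It then converges geometrically, and the variant with fixed bounds has error at most $4M/k$. On any other network, a sample of one trip with suitable volumes makes the original method fail.

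For marginal totals, $O(1/\varepsilon)$ iterations of the original method give an exactly feasible matrix whose log-likelihood per sampled trip is within $\varepsilon$ of the maximum. The number of zones, the totals and the empty cells play no part in this bound. For the variant, Propositions 6 and 7 identify the worst case dual error as $(1/4+o(1))N/k$.

Two questions remain open. For the original method we have placed the corresponding constant between $1/4$ and $8/7$ without determining it. We also do not know whether the dependence of $\kappa$ on the volumes in Proposition 2 can be removed for all complete counts.
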